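# Exact recovery of functions of sparse matrices from O(k) matrix-vector products

Claude

*Autonomous unpublished manuscript*

**Abstract.** Methods that reconstruct a function $f(A)$ of a sparse matrix from products $x\mapsto f(A)x$ usually rely on the decay of its entries, so their cost grows with the accuracy required. We show that decay is not needed. If $A$ is symmetric with at most $k$ nonzero entries per row, then $4k-1$ Gaussian products recover $f(A)$ exactly with probability one. This holds in every dimension $n$ and for every $f$, and neither $f$ nor the sparsity pattern has to be known. At least $k$ products are necessary. The result extends to diagonalizable matrices and fails for nilpotent ones. We then allow the matrix to be perturbed. For every analytic $f$, a near-best approximation can be found from $k^{O_f(1)}\log n$ products, whereas some $C^\infty$ functions require $\Omega(\sqrt n)$. When $f'$ does not vanish, we give a polynomial-time algorithm that uses $O_f(k\log(en/k))$ products. None of these counts depends on the accuracy.

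## 1 Introduction

Propagators, Green's functions, density matrices and graph filters are all functions of sparse matrices. Often such an operator can be applied to a vector, by a simulation or an experiment, while the sparse matrix behind it is hidden. In this paper we ask how many applications are needed to learn the operator.

Call $A\in\mathbb R^{n\times n}$ *$k$-sparse* if each row and each column has at most $k$ nonzero entries. Suppose that $A$ is diagonalizable over $\mathbb C$, with distinct eigenvalues $\lambda_1,\dots,\lambda_\ell$ and spectral projectors $P_1,\dots,P_\ell$. Then any function $f$ on its spectrum defines

$$f(A)=\sum_{a=1}^{\ell}f(\lambda_a)P_a .$$

Park and Nakatsukasa [17] approximate $B=f(A)$ from a block of products $BX$, treating the large entries of $B$ as signal and the rest as noise. The number of products therefore follows the number of large entries. It grows as the tolerance shrinks, as $f$ becomes less smooth, and as the graph of $A$ becomes better connected.

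By contrast, $k+1$ Gaussian products with $A$ determine $A$ exactly, row by row. This raises a question: *if only products with $f(A)$ are available, is $f(A)$ any harder to recover than $A$?*

Counting parameters does not settle it. The matrix $f(A)$ has $O(nk)$ parameters and each product returns $n$ numbers, but those numbers may be redundant. Indeed, we will see that a power of a nilpotent $2$-sparse matrix can require $\sqrt n/2$ products. Our main result is that for diagonalizable $A$, which is the setting of [17], applying $f$ costs only a constant factor.

### 1.1 Existing methods

For analytic $f$, the entries of $f(A)$ decay with distance in the graph of $A$ [3]. Frommer, Schimmel and Schweitzer [10] exploit this by probing when the graph is known. When it is unknown, the algorithm SpaMRAM of [17] uses $O(k_d\log n)$ products. Here $k_d$ is the largest size of a ball of radius $d$ in the graph, and the error bound reaches $\epsilon$ for $d$ of order $\log(n/\epsilon)$. As $k_d$ can grow exponentially with $d$, the count can be a power of $n$ even for bounded $k$. For bandwidth $k$, the algorithm BaMRAM of [17] uses $O_f(k\log(1/\epsilon))$ products.

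Exact recovery has been studied for linear and low-rank structures by Halikias and Townsend [12]. Otto [16] showed that for a linear family, generic queries work whenever some queries do. For a known sparsity pattern, Amsel et al. [2] give near-best approximations, and Musco and Ramesh [15] show that the degeneracy of the pattern governs the number of products. Gallmeier and Otto [11] allow the rows to lie in known subspaces. These results do not cover $f(A)$, which is typically dense, has full rank and depends nonlinearly on $A$.

For an arbitrary finite family $\mathcal F$, Amsel et al. [1] use $\widetilde O(\sqrt{\log|\mathcal F|})$ products. Applied to a net of our family, this count is at least of order $\sqrt n$. Breiding, Gesmundo, Michałek and Vannieuwenhoven [7] recover points of an algebraic variety from generic linear functionals. Matrix-vector products are not generic functionals, but we borrow the principle that one more measurement selects among finitely many solutions. The identity $AB=BA$, on which our argument rests, is used as a constraint in graph filter identification [18, 19].

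### 1.2 Contributions

Our main contribution is Theorem 4: every function of a diagonalizable $k$-sparse matrix can be recovered exactly from $O(k)$ nonadaptive products. No genericity of $A$ or $f$ is assumed. We know of no earlier bound for general $f$ that is independent of both $n$ and the accuracy.

Our second contribution concerns *stable* recovery, where $f$ is known, $A$ is symmetric, and $B$ is only close to $f(A)$. Here the choice of $f$ matters. The table collects the results. All lower bounds hold for adaptive randomized algorithms.

| Task | Assumptions | Number of products | Reference |
|---|---|---|---|
| exact | $A$ symmetric, $f$ unknown | between $k$ and $4k-1$ | Thm. 4, Prop. 7 |
| exact | $A$ diagonalizable, $f$ unknown | between $k$ and $8k-3$, with $B$ and $B^T$ | Thm. 4, Prop. 7 |
| exact | $A$ nilpotent, $k=2$ | at least $\sqrt n/2$ | Prop. 7 |
| stable | $f$ analytic | $O_f(k^{d}\log n)$ with $d=d(f)$; no universal $d$ works | Thms. 10, 12 |
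| stable | a certain $f\in C^\infty$, $k=5$ | at least $\sqrt{n/2}$ | Thm. 12 |
| stable | $f\in C^2$, $f'\ne0$ | $O_f(k\log(en/k))$ | Thm. 13 |

We work in exact arithmetic. We claim polynomial running time only for the last row.

### 1.3 Notation

We assume $1\le k\le n$. We write $\|\cdot\|_2$ for the Euclidean and spectral norms and $\|\cdot\|_F$ for the Frobenius norm. Submatrices are written $M(\mathcal I,\mathcal J)$, with a colon for the full index set. The letter $C$ denotes absolute constants, while $C_f$ and $O_f(\cdot)$ may depend on $f$ only.

## 2 Exact recovery for arbitrary functions of sparse matrices

Let $\mathcal F_k$ be the set of real matrices $f(A)$, where $A$ is real, diagonalizable and $k$-sparse, and $f$ is arbitrary. Let $\mathcal F_k^{\rm sym}$ be the subset obtained from symmetric $A$. Thus a real matrix $B$ lies in $\mathcal F_k$ exactly when, for some real $k$-sparse $A$,

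$$A=\sum_{a=1}^\ell\lambda_aP_a,\qquad B=\sum_{a=1}^\ell\mu_aP_a,\qquad P_aP_b=\delta_{ab}P_a,\qquad \sum_{a=1}^\ell P_a=I, \tag{1}$$

with distinct $\lambda_a\in\mathbb C$, arbitrary $\mu_a\in\mathbb C$ and nonzero $P_a\in\mathbb C^{n\times n}$.

We use four standard facts about semialgebraic sets [22, Chs. 2, 3, 6, 7].

- Their projections are semialgebraic.
- They have finitely many connected components.
- A surjective semialgebraic map has a semialgebraic right inverse.
- The domain of a semialgebraic map can be partitioned into finitely many semialgebraic $C^1$ submanifolds, on each of which the map is $C^1$.

**Lemma 1.** *Each of $\mathcal F_k$ and $\mathcal F_k^{\rm sym}$ is a finite union of semialgebraic $C^1$ submanifolds, called cells, with the following property. On each cell, the quantities in (1) can be chosen as $C^1$ functions of $B$, with $\ell$ and the support of $A$ constant. For $\mathcal F_k^{\rm sym}$, the chosen $A$ is symmetric.*

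*Proof.* Fix $\ell$ and the support of $A$; there are finitely many choices. The tuples satisfying (1), with $A=A^T$ in the symmetric case, form a semialgebraic set. Project it onto the coordinate $B$ and choose a semialgebraic right inverse on the image. Then partition the image so that this right inverse is $C^1$ on each piece. ∎

The cells depend only on $n$ and $k$, and we fix them from now on.

### 2.1 Strategy for recovering $f(A)$

Move $B$ within its cell and differentiate $AB=BA$. This gives

$$A\dot B-\dot BA=B\dot A-\dot AB. \tag{2}$$

The function $f$ does not appear in (2). Moreover, although the right-hand side is dense, any $r\times r$ submatrix of it involves only $r$ rows and $r$ columns of the sparse matrix $\dot A$. It therefore has $O(kr)$ degrees of freedom rather than $r^2$.

We will show that a linear space with this property is as easy to recover as a sparse matrix. It will follow that $O(k)$ products leave $B$ no room to move within its cell. Finitely many candidates remain, and one more product selects $B$.

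**Algorithm 1** (exact recovery)

*Input:* $k$, and products with $B\in\mathcal F_k$ and with $B^T$.

1. Draw independent standard Gaussian $X,Y\in\mathbb R^{n\times(4k-2)}$ and $z\in\mathbb R^n$. Compute $BX$, $B^TY$ and $Bz$.
2. For each cell $\mathcal M$, list the isolated points of $\{B'\in\mathcal M:\ B'X=BX,\ B'^TY=B^TY\}$.
3. Return a listed matrix $\widehat B$ with $\widehat Bz=Bz$.

*Symmetric version:* use the cells of $\mathcal F_k^{\rm sym}$ and omit $Y$.

#### 2.1.1 Complexity of Algorithm 1

The algorithm makes $4k-1$ products with $B$. The nonsymmetric version makes another $4k-2$ with $B^T$. Steps 2 and 3 are described by first-order formulas over the reals, so they can be carried out by quantifier elimination. We have no polynomial bound on their cost.

#### 2.1.2 The role of isolated solutions

It would not suffice to return any member of the family that fits the data. Take $B=0$, $k=3$ and $n\ge 12$. Almost surely there is a vector $v$ with no zero entries that is orthogonal to all the queries. Put $v_0=v_{n+1}=0$. The symmetric tridiagonal matrix with unit off-diagonal entries and diagonal entries $-(v_{i-1}+v_{i+1})/v_i$ has kernel $\operatorname{span}(v)$. Hence $vv^T$ belongs to $\mathcal F_3^{\rm sym}$ and gives the same data as $B$. Theorem 4 shows that Step 2 discards such solutions.

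### 2.2 Analysis of Algorithm 1

We use the following observation twice; compare [16]. Let $\mathcal L$ be a linear space of matrices. If $M\mapsto MX$ is injective on $\mathcal L$ for one $X$, then it is injective for almost every $X$ of the same size. This is because a maximal minor of the map is then a nonzero polynomial in $X$. The same holds for $M\mapsto(MX,M^TY)$.

The next lemma deforms a space of dense matrices into a sparsity pattern. The deformation is the passage to initial terms familiar from Gröbner bases [20]. The pattern is then handled by peeling, as in [15, Lemma 8].

**Lemma 2.** *Let $\mathcal L$ be a linear space of real skew-symmetric $m\times m$ matrices such that*

$$\dim\{N(\mathcal I,\mathcal I):N\in\mathcal L\}<k|\mathcal I|\quad\text{for every nonempty }\mathcal I\subseteq\{1,\dots,m\}. \tag{3}$$

*Then $N\mapsto NX$ is injective on $\mathcal L$ for almost every $X\in\mathbb R^{m\times(2k-1)}$.*

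*Proof.* Give the pair $e=\{i,j\}$, $i<j$, the weight $w(e)=2^i+2^j$. These weights are distinct. By Gaussian elimination there is a set $\mathcal G$ of pairs and a basis $(N_e)_{e\in\mathcal G}$ of $\mathcal L$ with the following property: among the nonzero entries of $N_e$ above the diagonal, the one of least weight is at $e$ and equals $1$. Regard $\mathcal G$ as a graph.

The matrices $N_e(\mathcal I,\mathcal I)$ with $e\subseteq\mathcal I$ have distinct leading positions, so they are linearly independent. By (3), $\mathcal I$ spans fewer than $k|\mathcal I|$ edges. Hence every nonempty induced subgraph of $\mathcal G$ has a vertex of degree at most $2k-1$.

Let $E_e$ be the skew-symmetric matrix with $1$ at $(i,j)$, $-1$ at $(j,i)$ and zeros elsewhere. Let $V\in\mathbb R^{m\times(2k-1)}$ be a Vandermonde matrix with distinct nodes. We claim that the matrices $E_eV$, $e\in\mathcal G$, are linearly independent.

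To see this, let $N$ be a nonzero combination of the $E_e$, and let $\mathcal I$ index its nonzero rows. By skew-symmetry, $N$ is supported on $\mathcal I\times\mathcal I$. So some nonzero row of $N$ has at most $2k-1$ nonzero entries. Any $2k-1$ or fewer rows of $V$ are independent, so $NV\neq0$. This proves the claim.

Now put $D_t=\operatorname{diag}(t^{2^1},\dots,t^{2^m})$. The choice of basis gives

$$t^{-w(e)}D_tN_eD_tV\longrightarrow E_eV\qquad\text{as }t\to0 .$$

Linear independence is an open condition, so the matrices $N_e(D_tV)$ are independent for small $t>0$. Thus $X=D_tV$ gives injectivity, and therefore so does almost every $X$. ∎

**Proposition 3.** *Let $\mathcal T$ be the tangent space to a cell of $\mathcal F_k$ at a point $B$. For almost every $X,Y\in\mathbb R^{n\times(4k-2)}$, the map $M\mapsto(MX,M^TY)$ is injective on $\mathcal T$. For a cell of $\mathcal F_k^{\rm sym}$, the same is true of $M\mapsto MX$.*

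*Proof.* Let $A,\lambda_a,\mu_a,P_a$ be the quantities that Lemma 1 attaches to $B$, and let $S$ be the support of $A$. Define

$$\mathcal N=\{BZ-ZB:\ Z\text{ is supported in }S\},$$

where $Z$ is required to be symmetric in the symmetric case.

*Step 1: few products determine an element of $\mathcal N$.* For $N=BZ-ZB$,

$$N(\mathcal I,\mathcal J)=B(\mathcal I,:)Z(:,\mathcal J)-Z(\mathcal I,:)B(:,\mathcal J). \tag{4}$$

This is a linear function of the pair $(Z(\mathcal I,:),Z(:,\mathcal J))$, which ranges over a space of dimension at most $k(|\mathcal I|+|\mathcal J|)$. If that space is nonzero, then $Z=A$ gives a nonzero pair that is mapped to zero. Hence, unless $\mathcal I$ and $\mathcal J$ are both empty,

$$\dim\{N(\mathcal I,\mathcal J):N\in\mathcal N\}<k(|\mathcal I|+|\mathcal J|).$$

This is condition (3) for the space of matrices $\begin{bmatrix}0&N\\-N^T&0\end{bmatrix}$. By Lemma 2, for almost every $X_0,Y_0\in\mathbb R^{n\times(2k-1)}$,

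$$N\in\mathcal N,\quad NX_0=0,\quad N^TY_0=0\quad\Longrightarrow\quad N=0. \tag{5}$$

In the symmetric case, $N$ is itself skew-symmetric and $N(\mathcal I,\mathcal I)$ depends only on $Z(\mathcal I,:)$. The same count gives (3) for $\mathcal N$, so (5) holds without $Y_0$.

Fix $X_0,Y_0$ satisfying (5) such that also $P_aX_0\ne0$ for every $a$. Almost every choice will do.

*Step 2: one good set of queries for $\mathcal T$.* Take

$$X=[X_0,\ AX_0],\qquad Y=[Y_0,\ A^TY_0].$$

These depend on the unknown $A$. That is harmless, since we only need one good choice to exist.

Suppose that $M\in\mathcal T$ satisfies $MX=0$ and, in the nonsymmetric case, $M^TY=0$. Write $M=\dot B$ for a $C^1$ curve in the cell through $B$. By (2), the matrix $N=AM-MA$ lies in $\mathcal N$. We have

$$NX_0=A(MX_0)-M(AX_0)=0,$$

and in the nonsymmetric case also

$$N^TY_0=M^T(A^TY_0)-A^T(M^TY_0)=0.$$

So $N=0$ by (5). Multiplying $AM=MA$ by $P_a$ on the left and $P_b$ on the right gives $P_aMP_b=0$ for $a\neq b$.

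It remains to treat the diagonal blocks. Differentiating $P_b^2=P_b$ gives $\dot P_b=\dot P_bP_b+P_b\dot P_b$, and hence $P_a\dot P_bP_a=0$ for all $a,b$. Since $M=\sum_b(\dot\mu_bP_b+\mu_b\dot P_b)$, we obtain $P_aMP_a=\dot\mu_aP_a$. Therefore $M=\sum_a\dot\mu_aP_a$. Finally, $0=P_aMX_0=\dot\mu_aP_aX_0$ forces $\dot\mu_a=0$ for every $a$, so $M=0$.

One choice of queries gives injectivity, so almost every choice does. ∎

**Theorem 4** (Algorithm 1). *Let $A$ be a real diagonalizable $k$-sparse matrix, and let $f$ be any function for which $B=f(A)$ is real. With probability one, Algorithm 1 returns $B$, using $4k-1$ products with $B$ and $4k-2$ with $B^T$. If $A$ is symmetric, then with probability one the symmetric version returns $B$, using $4k-1$ products in total.*

*Proof.* Each solution set in Step 2 is semialgebraic, so it has finitely many isolated points. There are finitely many cells, so the list is finite.

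Let $\mathcal M$ be a cell containing $B$. By Proposition 3, the measurement map restricted to $\mathcal M$ almost surely has an injective differential at $B$. It is then injective near $B$ in $\mathcal M$, so $B$ is on the list.

The list does not depend on $z$. For each listed $B'\neq B$, the event $(B'-B)z=0$ has probability zero. Hence Step 3 almost surely returns $B$. ∎

**Remark 5.**

1. Complex-valued $f$ needs no further products. The real and imaginary parts of $f(A)$ are real polynomials in $A$, and the queries are real, so the two parts can be decoded separately. The theorem thus covers $e^{itA}$ for every $t$, as well as spectral projectors with arbitrarily small gaps.

2. If up to $h$ rows and $h$ columns of $A$ are allowed to be dense, the theorem holds with $k+h$ in place of $k$, using the cells of this larger family. Only the count in Step 1 changes. Suppose that $\mathcal I$ contains $h_1$ of the dense rows and $\mathcal J$ contains $h_2$ of the dense columns, with $h_1+h_2\geq 1$. The two terms of (4) have at most $k(|\mathcal J|-h_2)+h_2|\mathcal I|$ and $k(|\mathcal I|-h_1)+h_1|\mathcal J|$ degrees of freedom. Their sum is less than $(k+h)(|\mathcal I|+|\mathcal J|)$. In the symmetric case with $\mathcal I=\mathcal J$, one term determines the other, which gives less than $(k+h)|\mathcal I|$.

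3. In particular, $11$ products recover any function of a symmetric arrow matrix. This is the example given in [17] of a pattern for which the decay bounds are uninformative.

### 2.3 Lower bounds

All our lower bounds use the following standard conditioning argument.

**Lemma 6.** *Let $\mathcal V$ be a linear space of matrices. Suppose that for any $s$ permitted queries, some nonzero element of $\mathcal V$ answers all of them with zero. Let $B$ be a standard Gaussian element of $\mathcal V$ for the Frobenius inner product. Then the output $\widehat B$ of any adaptive randomized algorithm making $s$ queries satisfies $\Pr(\|\widehat B-B\|_F\le\eta)\le\eta$ for all $\eta\ge0$.*

*Proof.* Fix the internal randomness of the algorithm. Let $\mathcal V_0$ be the subspace of $\mathcal V$ that answers the queries made so far with zero. By induction on the number of queries, the law of $B$ given the answers is that of a fixed matrix plus a standard Gaussian element of $\mathcal V_0$. At the end, choose $W\in\mathcal V_0$ with $\|W\|_F=1$. Then $\langle B-\widehat B,W\rangle$ is conditionally normal with variance one, so it lies in $[-\eta,\eta]$ with probability at most $\eta$. ∎

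The next result shows that Theorem 4 has the right order in $k$. It also shows that neither the transpose nor diagonalizability can be dropped.

**Proposition 7.** *Consider algorithms that recover each matrix of a given class exactly with positive probability.*

1. *For $\mathcal F_k^{\rm sym}$, at least $k$ products are needed.*
2. *For $\mathcal F_2$, at least $n$ products are needed if $B^T$ cannot be queried.*
3. *Let $m=2^d$ and $n=2m(2m-1)$. For the matrices $B=A^{2d+1}$ with $A$ nilpotent and $2$-sparse, at least $m>\sqrt n/2$ products with $B$ or $B^T$ are needed.*

*Proof.* In each case we apply Lemma 6 with $\eta=0$.

(1) Let $\mathcal V$ consist of the symmetric matrices supported on the leading $k\times k$ block. Any $k-1$ queries are answered with zero by some nonzero $vv^T\in\mathcal V$.

(2) Let $\mathcal V=\{e_1v^T:v\in\mathbb R^n\}$. Any $n-1$ products $Bx$ vanish for some nonzero element. If $v$ has no zero entries, define an upper bidiagonal matrix by $A_{jj}=j-1$ and $A_{j,j+1}=-jv_{j+1}/v_j$. Its eigenvalues are distinct, $Ae_1=0$ and $v^TA=0$. So $e_1v^T$ is a multiple of a spectral projector of $A$, and it lies in $\mathcal F_2$.

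(3) Take $m$ binary trees of depth $d$ directed away from their roots, and $m$ more directed towards their roots. Join leaf $j$ of the $i$th tree of the first kind to leaf $i$ of the $j$th tree of the second kind, by an edge of weight $G_{ij}$. Give all other edges weight one.

The weighted adjacency matrix $A$ is nilpotent and $2$-sparse. The power $A^{2d+1}$ equals $G$ on the block indexed by the two sets of roots, and vanishes elsewhere. Let $\mathcal V$ be the space obtained as $G$ ranges over $\mathbb R^{m\times m}$. Any $m-1$ queries are answered with zero for some $G$ of rank one. ∎

## 3 Stable recovery for analytic functions

From now on $f:[-1,1]\to\mathbb R$ is known and continuous. Let $\mathcal S_k$ be the compact set of symmetric $k$-sparse matrices with $\|A\|_2\le1$. We compare the error of an approximation to $B$ with

$$\operatorname{opt}(B)=\min_{A\in\mathcal S_k}\|B-f(A)\|_F .$$

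The sensing matrix $X\in\mathbb R^{n\times s}$ now has independent $\mathcal N(0,1/s)$ entries. We record its standard properties.

**Lemma 8.** *Let $\mathcal W$ be a union of $\nu$ subspaces of row vectors, each of dimension at most $\kappa$, where $\kappa\ge1$. Let $s\ge C(\kappa+\log\nu)$. For a real matrix $R$, put*

$$\Gamma(R)=\sup\{\|wRX\|_2:\ w\in\mathcal W,\ \|w\|_2\le1\}.$$

*(a) With probability at least $0.99$, $\big|\|wX\|_2^2-\|w\|_2^2\big|\le\frac1{12}\|w\|_2^2$ for all $w\in\mathcal W$.*

*(b) For each fixed $R$, $\mathbb E\,\Gamma(R)\le2\|R\|_2$.*

*(c) For each fixed $E$, $\|EX\|_F\le2\|E\|_F$ with probability at least $0.99$.*

*Proof.* On a fixed subspace of dimension at most $\kappa$, the singular values of $w\mapsto wX$ lie within $(\sqrt\kappa+t)/\sqrt s$ of $1$, except with probability $2e^{-t^2/2}$ [8, Thm. II.13]. A union bound gives (a). For (b), apply the union bound to the subspaces of $\mathcal WR$ and integrate the tail. Part (c) is Chebyshev's inequality, since $\|EX\|_F^2$ has mean $\|E\|_F^2$ and variance at most $2\|E\|_F^4/s$. ∎

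If every row of $Q$ lies in $\mathcal W$, then summing over the rows gives

$$\|QRX\|_F\le\Gamma(R)\|Q\|_F. \tag{6}$$

### 3.1 Strategy for stable recovery

We fit the data by least squares:

$$\widehat A\in\operatorname*{arg\,min}_{A'\in\mathcal S_k}\|f(A')X-BX\|_F. \tag{7}$$

To analyze (7), we must bound $\|(f(A')-f(A))X\|_F$ from below, however small $f(A')-f(A)$ may be. Replacing $f$ by a polynomial would introduce an additive error, and the degree would then depend on the accuracy. We instead approximate $f(x)-f(y)$ with a small *relative* error. This is possible once its zeros are factored out, as in Weierstrass preparation. Below, $T_l$ is the Chebyshev polynomial of degree $l$.

**Lemma 9.** *Let $f$ be nonconstant and real-analytic on $[-1,1]$, and let $\delta>0$. There are an integer $d$ and real functions $c_0,\dots,c_d$ and $r_0,r_1,\dots$ on $[-1,1]$ such that, for $x,y\in[-1,1]$,*

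$$f(x)-f(y)=\Big(\sum_{j=0}^dx^jc_j(y)\Big)\Big(1+\sum_{l\ge0}T_l(x)r_l(y)\Big),\qquad\sum_{l\ge0}\sup_y|r_l(y)|\le\delta. \tag{8}$$

*Proof.* Let $\mathcal E_\rho$ be the closed region bounded by the Bernstein ellipse of parameter $\rho$. Recall that $|T_l|\le\rho^l$ on $\mathcal E_\rho$. Recall also that a function analytic and bounded by $K$ there has Chebyshev coefficients of modulus at most $2K\rho^{-l}$ [21, Thm. 8.1]. Choose $\rho>1$ so that $f$ is analytic near $\mathcal E_{\rho^3}$.

Given $y_0$, choose $\sigma\in[\rho^2,\rho^3]$ so that $f-f(y_0)$ has no zero on $\partial\mathcal E_\sigma$. For $y$ near $y_0$, the function $|f-f(y)|$ is uniformly bounded below near $\partial\mathcal E_\sigma$. By Rouché's theorem, the number of zeros of $f-f(y)$ in $\mathcal E_\sigma$ is constant.

Let $\pi_y$ be the monic polynomial with these zeros, counted with multiplicity. It is real, because the zeros are symmetric under conjugation. The quotient $u_y=(f-f(y))/\pi_y$ is analytic and has no zeros in $\mathcal E_\sigma$. Both $u_y$ and $1/u_y$ are uniformly bounded on the boundary, and hence inside.

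Covering $[-1,1]$ by finitely many such neighbourhoods, we find $d_0$ and $K$ such that for every $y$,

$$f-f(y)=\pi_yu_y,\qquad\deg\pi_y\le d_0,\qquad K^{-1}\le|u_y|\le K\ \text{ on }\mathcal E_{\rho^2}.$$

Let $v_y$ be the Chebyshev series of $u_y$ truncated at degree $d_1$. On $\mathcal E_\rho$ we have $|u_y-v_y|\le2K\rho^{-d_1}/(\rho-1)$. So for a large enough $d_1$, independent of $y$,

$$|u_y/v_y-1|\le\tfrac12\delta(1-\rho^{-1})\quad\text{on }\mathcal E_\rho .$$

The Chebyshev coefficients $r_l(y)$ of $u_y/v_y-1$ therefore satisfy $|r_l(y)|\le\delta(1-\rho^{-1})\rho^{-l}$. Taking $d=d_0+d_1$ and $\sum_jx^jc_j(y)=\pi_y(x)v_y(x)$ gives (8). ∎

### 3.2 Analysis of the least-squares fit

**Theorem 10.** *Let $f$ be real-analytic on $[-1,1]$. There is an integer $d$, depending only on $f$, with the following property. Let $\kappa=1+k+\dots+k^d$ and $s\ge C\kappa\log(en)$. Then for every $B\in\mathbb R^{n\times n}$, with probability at least $0.9$, every solution of (7) satisfies*

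$$\|f(\widehat A)-B\|_F\le9\operatorname{opt}(B).$$

*Proof.* We may assume that $f$ is nonconstant. Apply Lemma 9 with $\delta=10^{-3}$, and fix $A\in\mathcal S_k$ attaining $\operatorname{opt}(B)$. For $A'\in\mathcal S_k$, put

$$M=f(A')-f(A),\qquad Q=\sum_{j=0}^d(A')^jc_j(A).$$

Then

$$M=Q+\sum_{l\ge0}T_l(A')\,Q\,r_l(A). \tag{9}$$

Indeed, multiplying (9) by an eigenvector of $A'$ on the left and an eigenvector of $A$ on the right reduces it to (8). Since $\|T_l(A')\|_2\le1$, it follows that $\|M\|_F\le(1+\delta)\|Q\|_F$.

Each row of $(A')^j$ has at most $k^j$ nonzero entries. So every row of $Q$ lies in

$$\mathcal W=\Big\{\sum_{j=0}^dw_jc_j(A):\ w_j\text{ has at most }k^j\text{ nonzero entries}\Big\}.$$

This is a union of at most $n^\kappa$ subspaces of dimension at most $\kappa$, and it does not depend on $A'$. By Lemma 8 and Markov's inequality, the following three events hold together with probability at least $0.97$:

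- the event in Lemma 8(a);
- $\sum_l\Gamma(r_l(A))\le200\delta=0.2$;
- $\|(B-f(A))X\|_F\le2\operatorname{opt}(B)$.

On these events, (6) and (9) give, for all $A'\in\mathcal S_k$ at once,

$$\|MX\|_F\ge\big(\sqrt{11/12}-0.2\big)\|Q\|_F\ge\tfrac12\|M\|_F .$$

Take $A'=\widehat A$ and use its minimality:

$$\|f(\widehat A)-f(A)\|_F\le2\|(f(\widehat A)-f(A))X\|_F\le4\|(B-f(A))X\|_F\le8\operatorname{opt}(B).$$

The triangle inequality completes the proof. ∎

**Remark 11.** Suppose that $\mathcal S_k$ is replaced by the symmetric matrices of bandwidth $k$ and norm at most one. The support of each row of $(A')^j$ then lies in a known set of size at most $2jk+1$. So $\mathcal W$ can be taken to be a union of $n$ subspaces of dimension $O_f(k)$, and $O_f(k+\log n)$ products suffice.

### 3.3 Limits of stable recovery

In Theorem 10, the exponent of $k$ must depend on $f$, and analyticity cannot be weakened to smoothness. In particular, no algorithm can be both stable and as general as Theorem 4 with $O(k)$ products.

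**Theorem 12.** *Let $\gamma$ be finite, possibly depending on $n$, $k$ and $f$. Consider adaptive randomized algorithms that, for every symmetric $B$, achieve $\|\widehat B-B\|_F\le\gamma\operatorname{opt}(B)$ with probability at least $1/2$.*

1. *Let $d\ge2$ and $f(x)=x\prod_{j=1}^d\big(x-\frac{j}{2d}\big)^2$. For every integer $q\ge2$, with $k=dq$ and $n=2q^{2d}$, at least $(k/d)^d$ products are needed.*
2. *There is an $f\in C^\infty$ such that, for $k=5$ and infinitely many $n$, at least $\sqrt{n/2}$ products are needed.*

*Proof.* Suppose that $L$ is a symmetric $(k-1)$-sparse $m\times m$ matrix with $\|L\|_2\le\frac12$, whose kernel is spanned by $u=\mathbf 1/\sqrt m$. Suppose also that $f(0)=0\neq f'(0)$, and that $f$ and $f'$ vanish at the other eigenvalues of $L$. We show that $m$ products are needed when $n=2m^2$.

For $G\in\mathbb R^{m\times m}$, let $D$ be the $m^2\times m^2$ diagonal matrix with entry $G_{ij}$ at index $(i,j)$. Put

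$$A(t)=\begin{bmatrix}I\otimes L&tD\\ tD&L\otimes I\end{bmatrix},\qquad U=I\otimes u,\qquad V=u\otimes I .$$

Then $A(t)\in\mathcal S_k$ for small $|t|$, $f(A(0))=0$, and $U^TDV=G/m$.

By the Daleckii–Krein formula [4, Thm. V.3.3], the derivative of $f(A(t))$ at $t=0$ is $\sum_{a,b}f[\lambda_a,\lambda_b]P_a\dot AP_b$. Here $\lambda_a$ and $P_a$ belong to $A(0)$, and $f[\cdot,\cdot]$ is the divided difference. Only $f[0,0]=f'(0)$ is nonzero, so

$$f(A(t))=\frac{tf'(0)}{m}B_G+o(t),\qquad B_G=\begin{bmatrix}0&UGV^T\\VG^TU^T&0\end{bmatrix}.$$

Hence $\operatorname{opt}(tB_G)=o(t)$ for every $G$.

Any $m-1$ queries are answered with zero by some $B_G$ with $G$ of rank one. Let $B$ be a standard Gaussian element of $\mathcal V=\{B_G\}$, and run an algorithm with $m-1$ queries on $tB$, where $t>0$. By Lemma 6, it succeeds with probability at most

$$\tfrac14+\Pr\big(\gamma\operatorname{opt}(tB)>t/4\big).$$

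This tends to $\frac14$ as $t\to0$, so the algorithm does not have the required guarantee.

For (1), let $L$ be $\frac1{2d}$ times the Kronecker sum of $d$ copies of $I_q-\mathbf 1\mathbf 1^T/q$. Then $m=q^d$, the eigenvalues are $j/(2d)$ for $0\le j\le d$, and each row has $d(q-1)+1\le k-1$ nonzero entries.

For (2), there are arbitrarily large connected $3$-regular graphs whose nonzero Laplacian eigenvalues are bounded below by an absolute constant [14]. Let $L$ be such a Laplacian divided by $12$. Take $f(x)=x\chi(x)$, where $\chi$ is a fixed smooth bump function with $\chi(0)=1$ and sufficiently small support. ∎

## 4 Efficient recovery for monotone functions

We do not know how to solve (7) efficiently in general. We now assume that $f\in C^2[-1,1]$ and that $f'$ does not vanish. This covers the three functions tested in [17], namely the exponential, the square root and the logarithm, on intervals away from their singularities.

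### 4.1 Strategy for recovering monotone functions

Since $A=f^{-1}(B)$ when $B=f(A)$, products with $A$ can be simulated by a polynomial in $B$ [13, Ch. 13]. Undoing a monotone filter is also the starting point of [9]. Used directly, this needs a degree that grows with the accuracy. We instead invert $f$ to a *fixed* accuracy, and remove the remaining error by an iteration that makes no further products.

For a polynomial $p$, put $h(x)=p(f(x))-x$ on $[-1,1]$. Extend $h$ to $\mathbb R$ by its quadratic Taylor polynomials at $\pm1$. Then multiply by a fixed smooth, compactly supported cutoff equal to one on $[-1,1]$. Write $h(x)=\int\hat h(\omega)e^{i\omega x}\,d\omega$.

Polynomials are dense in $C^2$, and $h\to0$ in $C^2$ as $p\to f^{-1}$ in $C^2$. By the Cauchy–Schwarz inequality and Plancherel's theorem, $\int|\omega\hat h|\le C(\|h'\|_{L^2}+\|h''\|_{L^2})$. We can therefore fix $p$, depending only on $f$, so that

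$$\int|\omega\hat h(\omega)|\,d\omega\le\frac1{5000}. \tag{10}$$

Algorithm 2 applies iterative hard thresholding [6] to the nearly linear map $A\mapsto(A+h(A))X$. Thresholding for nearly linear measurements was studied in [5]. Below, $H_k$ keeps the $k$ entries of largest modulus in each row, and $f$ is extended continuously by constants outside $[-1,1]$.

**Algorithm 2** (monotone functions)

*Input:* $f$, $k$, an iteration count $t_*$, and products with a symmetric matrix $B$.

1. Draw $X$ with $s=\lceil Ck\log(en/k)\rceil$ columns. Compute $F=p(B)X$ and set $A_0=0$.
2. For $t=0,\dots,t_*-1$:
   - compute $R=H_k\big(A_t+(F-A_tX-h(A_t)X)X^T\big)$;
   - for $i\le j$, set both $(A_{t+1})_{ij}$ and $(A_{t+1})_{ji}$ to whichever of $R_{ij}$ and $R_{ji}$ has smaller modulus.
3. Return $f(A_{t_*})$.

#### 4.1.1 Complexity of Algorithm 2

Step 1 uses $s\deg p=O_f(k\log(en/k))$ products, in $\deg p$ rounds. Each iteration costs at most one symmetric eigendecomposition and a few matrix multiplications. The output is represented by the symmetric $k$-sparse matrix $A_{t_*}$, so it takes $O(nk)$ numbers to store.

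### 4.2 Analysis of Algorithm 2

**Theorem 13** (Algorithm 2). *Let $f\in C^2[-1,1]$ have nonvanishing derivative. Let $A\in\mathcal S_k$, and let $B$ be symmetric with $\|B-f(A)\|_2\le1$. With probability at least $0.9$, for all $t\ge0$,*

$$\|f(A_t)-B\|_F\le C_f\big(2^{-t}\sqrt n+\|B-f(A)\|_F\big).$$

*Proof.* Use Lemma 8 with $\mathcal W$ the set of rows having at most $3k$ nonzero entries. For symmetric $k$-sparse $A'$, Duhamel's formula gives

$$h(A')-h(A)=\int i\omega\hat h(\omega)\int_0^1e^{i(1-\tau)\omega A'}(A'-A)e^{i\tau\omega A}\,d\tau\,d\omega .$$

The left exponential is unitary, and the right one does not depend on $A'$. By (6),

$$\|(h(A')-h(A))X\|_F\le\Lambda\|A'-A\|_F,$$

where

$$\Lambda=\int|\omega\hat h(\omega)|\int_0^1\big[\Gamma(\cos\tau\omega A)+\Gamma(\sin\tau\omega A)\big]\,d\tau\,d\omega .$$

Lemma 8(b) and (10) give $\mathbb E\Lambda\le4/5000$. Put $\Delta=p(B)-p(f(A))$. With probability at least $0.97$, the event in Lemma 8(a) holds, $\Lambda\le\frac1{12}$, and $\|\Delta X\|_F\le2\|\Delta\|_F$. We work on this event.

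Let $\epsilon_t=\|A_t-A\|_F$, and let $Z$ be the matrix passed to $H_k$ at step $t$. Since $F=(A+h(A)+\Delta)X$,

$$Z-A=(A_t-A)(I-XX^T)+WX^T,\qquad W=(h(A)-h(A_t)+\Delta)X .$$

The bounds above give $\|W\|_F\le\frac1{12}\epsilon_t+2\|\Delta\|_F$.

Fix a row index, and let $r,z,a,a_t,w$ be the corresponding rows of $R,Z,A,A_t,W$. Let $S$ be the union of the supports of $r$, $a$ and $a_t$, so that $|S|\le3k$. As $r$ is a best $k$-term approximation of $z$, we have $\|(z-r)_S\|_2\le\|(z-a)_S\|_2$. Together with Lemma 8(a), this gives

$$\|r-a\|_2\le2\|(z-a)_S\|_2\le\tfrac16\|a_t-a\|_2+2\sqrt{13/12}\,\|w\|_2 .$$

Because $A$ is symmetric, the symmetrization step satisfies $\epsilon_{t+1}\le\sqrt2\,\|R-A\|_F$. Summing over the rows, we obtain

$$\epsilon_{t+1}\le\tfrac14\epsilon_t+3\|W\|_F\le\tfrac12\epsilon_t+6\|\Delta\|_F .$$

Since $\epsilon_0\le\sqrt n$, it follows that $\epsilon_t\le2^{-t}\sqrt n+12\|\Delta\|_F$.

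Finally, for symmetric $M,M'$ and any $g$ that is Lipschitz on an interval containing their spectra,

$$\|g(M)-g(M')\|_F\le\operatorname{Lip}(g)\|M-M'\|_F .$$

This follows by expressing both differences in the two eigenbases. Applying it to $p$, on the interval $f([-1,1])$ enlarged by one on each side, gives $\|\Delta\|_F\le C_f\|B-f(A)\|_F$. Applying it to $f$ gives $\|f(A_t)-f(A)\|_F\le C_f\epsilon_t$. The triangle inequality completes the proof. ∎

## 5 Discussion and extensions

For exact recovery, a function of a diagonalizable $k$-sparse matrix costs $\Theta(k)$ products, the same order as the matrix itself. The reason is that $f(A)$ commutes with $A$, and the decay of its entries plays no part. The properties of $f$ do matter once stability is required.

Several questions remain. The optimal count in the symmetric case lies between $k$ and $4k-1$. Our proof spends one factor of two in Lemma 2 and another in passing from $X_0$ to $[X_0,AX_0]$, and we do not know whether either is needed. We also do not know whether $O(k)$ products can be decoded in polynomial time for general $f$, or what the best exponent in Theorem 10 is for a given $f$. Finally, the constants in Section 4 were chosen to keep the proof short, and we have not tested Algorithm 2 numerically.
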